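# Markov chains with hidden covariates and random observation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent paths of an irreducible Markov chain with $S$ states, whose transition matrix varies from path to path in an unobserved way. Each path is seen at a few random times. The gaps are recorded, depend only on past observations, and can take any positive integer value. We prove that a bounded number of observations per path identifies the joint law of the initial state and the matrix if and only if, outside a null set, a bounded number $r$ of matrices share an initial state and a spectrum. The worst-case number of observations has order $S+r$. For chains with distinct real eigenvalues and $1\le d\le S-2$ hidden covariates, $d+2$ observations suffice within a generic class, while $d+1$ may not. On a regular class of laws we also find the minimax Wasserstein rate, and attain it with $S+1$ observations per path.

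## 1 Introduction

Mobility data often follow very many units, such as people, animals or banknotes, and record each of them on only a few irregular occasions. Aurouet and Patilea (2025) model such data by a finite Markov chain whose transition matrix is a function of observed covariates. They estimate its powers by kernel smoothing and then take matrix roots. Barsotti et al. (2014) treat a related problem with one path and unrecorded gaps.

Taking roots requires that the covariates explain all the differences between units. If a covariate is hidden, the transition matrix $P$ is random, and the transitions at gap $\ell$ estimate an average of $P^\ell$. These averages are in general not the powers of one matrix. This effect has been familiar since the mover–stayer model of Blumen, Kogan and McCarthy (1955); see also Singer and Spilerman (1976). The object of interest then becomes the law of $P$, and the question is whether a few observations per unit determine it.

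Infinitely long paths do determine it (Diaconis and Freedman, 1980). Short panels at fixed dates give only finitely many moments, so the literature mostly assumes finitely many types. See Kasahara and Shimotsu (2009), Browning and Carro (2014) and Higgins and Jochmans (2023). Gupta, Kumar and Vassilvitskii (2016) and Spaeh and Tsourakakis (2023) recover up to $S/2$ types from three consecutive observations. Continuous heterogeneity is treated by Hu and Shum (2012) under injectivity assumptions, and by Bunting (2022) in a logit model with continuous observed covariates.

We show that random observation times remove the restriction to finitely many types, and we determine exactly how far they go. Suppose the chains are irreducible, and the gaps depend only on past observations and have full support. The results are as follows.

1. A bounded number of observations identifies the mixing law, among all mixing laws, exactly when a bounded number of types share an initial state and a spectrum (Theorem 1). The matrices need not be embeddable, invertible or diagonalizable. For analytic models with continuously distributed, nonredundant hidden covariates, up to $S-1$ of them are generically allowed, and $S$ never are (Corollary 1).
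2. For chains with distinct real eigenvalues and $1\le d\le S-2$ hidden covariates acting through an unknown Lipschitz function, $d+2$ observations identify the law within a generic class. The number $d+2$ cannot be lowered for that class (Theorem 2).
3. If $S\ge3$, two observations identify almost every mixture of $K$ types among mixtures of at most $K$ types, however large $K$ is (Theorem 3).
4. On a regular class of mixing laws, and under tail conditions on the gaps, we find the minimax rate with $S+1$ observations per unit. Recording every intermediate state would not improve it (Theorem 4).

The closest earlier idea we know is that of Robinson (1978): the autocovariances of a random coefficient autoregression give moments of the coefficient. Here there are several unlabelled eigenvalues, possibly complex, with unknown random weights of either sign. We use a Hankel determinant to put all the eigenvalues of one unit into a single observable quantity.

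Section 2 gives the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Heterogeneous chains with random observation times

Let $\mathcal S=\{1,\dots,S\}$, with $S\ge2$, and let $\mathcal P$ be the set of irreducible stochastic $S\times S$ matrices. A *mixing law* is a probability measure $M$ on $\mathcal S\times\mathcal P$. We write $M_i=M(\{i\}\times\cdot)$.

**Assumption 1.** The pair $(X_0,P)$ has law $M$. Given this pair, $X=(X_t)_{t\ge0}$ is a homogeneous Markov chain with transition matrix $P$.

The dependence between $X_0$ and $P$ is unrestricted. A path is observed at times $0=T_0<T_1<\dots<T_m$, so $m$ gaps correspond to $m+1$ observations. Put $Y_k=X_{T_k}$, $\tau_k=T_k-T_{k-1}$ and $O_k=(Y_0,\tau_1,Y_1,\dots,\tau_k,Y_k)$.

**Assumption 2.** For an unknown function $q$,
$$\mathbb P(\tau_{k+1}=\ell\mid P,X,\tau_1,\dots,\tau_k)=q(\ell\mid O_k).$$

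**Assumption 3.** We have $q(\ell\mid h)>0$ for every integer $\ell\ge1$ and every history $h$.

Both hold for the shifted Poisson gaps, with a mean depending on the last observed state, that Aurouet and Patilea use in their simulations.

For a history $h=(i_0,\ell_1,i_1,\dots,\ell_k,i_k)$, define
$$\varphi_h(P)=\prod_{s=1}^k(P^{\ell_s})_{i_{s-1}i_s},\qquad A_M(h)=\int\varphi_h\,dM_{i_0}.$$
Let $Q(h)$ be the product of the $k$ gap probabilities along $h$. Conditioning on $(P,X)$ gives
$$p(h):=\mathbb P(O_k=h)=Q(h)A_M(h).\tag{1}$$
Put $p(h,\ell)=\sum_jp(h,\ell,j)$. Under Assumption 3, and with $0/0=0$,
$$A_M(i)=p(i),\qquad A_M(h,\ell,j)=A_M(h)\,\frac{p(h,\ell,j)}{p(h,\ell)}.\tag{2}$$
The information about $M$ in the law of the data is therefore exactly the collection of the $A_M(h)$.

Write $M\sim_mM'$ if $A_M(h)=A_{M'}(h)$ for all histories with at most $m$ gaps. We may allow zero gaps in this definition, since $P^0=I$. Let $m(M)$ be the least $m$ such that $M'\sim_mM$ implies $M'=M$, where $M'$ ranges over **all** mixing laws. If there is no such $m$, put $m(M)=\infty$.

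**Remark 1.** If covariates $Z$ are observed, the identification results apply conditionally on $Z=z$. The model of Aurouet and Patilea is the case where $P$ is constant given $Z$.

### 2.2 Spectra and hidden covariates

Let $\sigma[P]$ be the set of eigenvalues of $P$. Let $\chi(P)\in\mathbb R^{S-1}$ be the vector of elementary symmetric functions of its $S-1$ non-unit eigenvalues, counted with multiplicity. It is a polynomial function of $P$.

The *spectral multiplicity* $r(M)$ is the least $r$ such that each $M_i$ is carried by a Borel set containing at most $r$ matrices with any given spectrum. If there is no such $r$, put $r(M)=\infty$. A law with $r(M)=1$ can have a continuum of types.

A model with $d$ *hidden covariates* has $P=\Phi(U)$, where $U\in[0,1]^d$ is unobserved. Both the *link* $\Phi$ and the law of $(X_0,U)$ are unknown. Statements about generic links refer to the perturbations
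$$\Phi_E(u)=\Phi(u)+E_0+\sum_{j=1}^du_jE_j,\tag{3}$$
where the matrices $E_j$ have zero row sums. "Almost every small $E$" refers to Lebesgue measure on a neighbourhood of zero.

Let $\mathcal P^\circ$ be the set of stochastic matrices with positive entries and distinct real eigenvalues $1=\lambda_0>\lambda_1>\dots>\lambda_{S-1}$. It is open in the space of matrices with unit row sums. The eigenvalues and the rank-one spectral projectors $\Pi_a$ are analytic on it, and
$$P^\ell=\sum_{a=0}^{S-1}\lambda_a^\ell\Pi_a,\qquad P=I-\sum_{a=1}^{S-1}(1-\lambda_a)\Pi_a.\tag{4}$$

For $2\le n\le S-1$, we call $M$ *$n$-separated* if $P$ lies almost surely in a Borel set $\mathcal B$, relatively compact in $\mathcal P^\circ$, such that:

- (i) the projectors of matrices in $\mathcal B$ have no zero entry;
- (ii) no two distinct matrices in $\mathcal B$ share $n$ non-unit eigenvalues;
- (iii) no two distinct matrices in $\mathcal B$ share $n-1$ of the pairs $(\lambda_a,\Pi_a)$, $a\ge1$.

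## 3 Estimation

The data are $N$ independent copies of $O_S$, so each unit is seen $S+1$ times. Throughout, $\|\cdot\|$ is the maximum absolute entry. The loss is the Wasserstein distance $W_1$ for the metric $\mathbb 1\{i\ne i'\}+\|P-P'\|$.

Define
$$H^{(i)}(P)=\det\big[(P^{a+b}-P^{a+b+1})_{ii}\big]_{0\le a,b\le S-2}.$$
Fix $\Lambda\ge1$ and $0<\kappa<\sup_{\mathcal P}|H^{(1)}|$. Let $\mathcal M$ be the class of mixing laws such that each $M_i$ is carried by a set $\mathcal B_i$ on which
$$|H^{(i)}(P)|\ge\kappa,\qquad \|P-P'\|\le\Lambda\|\chi(P)-\chi(P')\|.\tag{5}$$
The first condition makes every eigenvalue visible from state $i$. The second is a quantitative form of $r(M)=1$. The sets $\mathcal B_i$ are unknown, and complex eigenvalues are allowed.

Let $\widehat A(h)$ be given by recursion (2), with empirical frequencies $\widehat p$ in place of $p$. These frequencies can be updated as new paths arrive. Given a cutoff $\ell_*$, let $\mathcal H(\ell_*)$ be the set of histories with at most $S$ gaps, each at most $\ell_*$. The estimator $\widehat M$ is the first element of a fixed dense sequence in $\mathcal M$ that minimizes
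$$M'\longmapsto\max_{h\in\mathcal H(\ell_*)}|A_{M'}(h)-\widehat A(h)|\tag{6}$$
to within $1/N$.

## 4 Theoretical grounds

Assumptions 1 and 2 are in force throughout. Assumption 3 is in force in Sections 4.1 and 4.2.

### 4.1 A necessary and sufficient condition for identification

**Theorem 1.** *For every mixing law $M$, we have $m(M)<\infty$ if and only if $r(M)<\infty$. More precisely:*

*(a) $m(M)\le4\{S-1+r(M)\}$.*

*(b) If $r(M)=\infty$, then for every $m$ there is $M'\ne M$ with $M'\sim_mM$ and $1/2\le dM'/dM\le3/2$.*

*(c) For every $r\ge1$,*
$$\sup_{M:\,r(M)\le r}m(M)\ \ge\ \max\{S-1,2r\}\ \ge\ \tfrac23(S-1+r).$$

In (a), the competing law is arbitrary and need not have finite multiplicity. In (b), identification fails even if the support of $M$ is known.

**Remark 2.** With fixed observation times, only finitely many functions $\varphi_h$ are available. The argument for (b), without conditioning on the spectrum, then shows that no law with infinite support is identified among all laws. Random gaps replace the requirement of finitely many types by that of boundedly many types *per spectrum*.

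For analytic links, the criterion becomes a rank condition.

**Corollary 1.** *Let $\Phi:[0,1]^d\to\mathcal P$ extend analytically to a neighbourhood of the cube, with differential of rank $d$ at some point of the cube. Let $P=\Phi(U)$, where $U$ has a Lebesgue density. Then $m(M)<\infty$ if and only if the differential of $\chi\circ\Phi$ has rank $d$ at some point of the cube.*

*This condition always fails if $d\ge S$. If $d\le S-1$ and $\Phi$ has positive entries, it holds for $\Phi_E$ for almost every small $E$.*

For example, let $P_0\in\mathcal P$. A continuously distributed speed, as in $P=I+U(P_0-I)$ with $U\in[1/2,1]$, gives an identified law. Giving each state its own speed, with a joint density on $[1/2,1]^S$, never does.

### 4.2 The number of observations per path

For generic links with values in $\mathcal P^\circ$, the number of observations needed depends on $d$ and not on $S$.

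**Theorem 2.** *Let $1\le d\le S-2$.*

*(a) Let $\Phi:[0,1]^d\to\mathcal P^\circ$ be Lipschitz, and let $(X_0,U)$ have any law. For almost every small $E$, the law of $(X_0,\Phi_E(U))$ is $(d+1)$-separated.*

*(b) If $M$ and $M'$ are $(d+1)$-separated and $M\sim_{d+1}M'$, then $M=M'$. Thus $d+2$ observations identify the mixing law within this class.*

*(c) There are distinct $(d+1)$-separated laws with $M\sim_dM'$, each generated by $d$ hidden covariates with a density and a $C^\infty$ link. Thus $d+1$ observations do not suffice for this class.*

Part (c) is a worst-case statement. With one observation fewer, identification fails for every nondegenerate analytic model.

**Proposition 1.** *Let $d\ge1$, and let $\Phi$ be as in Corollary 1, with values in $\mathcal P^\circ$. Suppose $(X_0,U)$ has a density that is continuous in $u$. Then there is $M'\ne M$, with the same link, such that $M'\sim_{d-1}M$.*

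For finite mixtures, two observations are generically enough, and the eigenvalues may be complex.

**Theorem 3.** *Let $S\ge3$ and $K\ge1$, and let $M=\sum_{k=1}^K\sum_{i\in\mathcal S}w_i^k\,\delta_{(i,P_k)}$. For Lebesgue-almost every choice of the weights and matrices, $M$ is the only mixing law with at most $K$ distinct matrices that has the given values*
$$A_M(i,\ell,j),\qquad i,j\in\mathcal S,\quad 1\le\ell\le2K(S-1).$$

### 4.3 The minimax rate

We now replace Assumption 3 by a quantitative condition, which also allows bounded gaps.

**Assumption 4.** There are constants $c_1,c_2>0$ and a function $b:\{1,2,\dots\}\to[1,\infty]$, with $b(1)=1$ and $b(\ell)/\ell$ nondecreasing, such that for all $\ell$ and $h$,
$$q(\ell\mid h)\ge e^{-c_1b(\ell)},\qquad\sum_{\ell'\ge\ell}q(\ell'\mid h)\le c_1e^{-c_2b(\ell)}.$$

Put $L_N=\max\{\ell:b(\ell)\le\log N\}$.

**Theorem 4.** *Under Assumption 4 there are positive constants $c,C,\varepsilon,N_0$, depending only on $S,\kappa,\Lambda,c_1,c_2$, such that for $N\ge N_0$ and $\ell_*=\lfloor\varepsilon L_N\rfloor$,*
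$$\frac c{L_N}\ \le\ \inf_{\widetilde M}\sup_{M\in\mathcal M}\mathbb E\,W_1(\widetilde M,M)\ \le\ \sup_{M\in\mathcal M}\mathbb E\,W_1(\widehat M,M)\ \le\ \frac C{L_N}.$$
*The lower bound holds even for estimators that know $q$ and see the complete path $X_0,X_1,\dots,X_{T_S}$ of every unit.*

**Remark 3.** The rate is $1/\log N$ for geometric gaps, where $b(\ell)=\ell$. It is $\log\log N/\log N$ for shifted Poisson gaps, where $b(\ell)=\ell(1+\log\ell)$. For geometric gaps conditioned to be at most $L$, take $b(\ell)=\infty$ beyond $L$. The rate is then $1/\min(L,\log N)$, uniformly in $L$.

## 5 Conclusions

Random gaps reveal heterogeneity that changes the spectrum of the transition matrix. A bounded number of observations identifies any mixing law in which the initial state and the spectrum determine the type up to boundedly many possibilities, and no other. Estimating a continuum of types is slow, but on the class $\mathcal M$ it is equally slow with complete paths over the same time span.

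Some questions remain. The constant in Theorem 1 is only located between $2/3$ and $4$. Theorem 2 requires real eigenvalues, and its uniqueness statement is within the separated class. We also make no claim about the cost of the minimization (6).

## A Appendix

### A.1 A Hankel identity

For a sequence $s=(s_\ell)_{\ell\ge0}$, put $H_k(s)=\det[s_{a+b}]_{0\le a,b<k}$. For a polynomial $f=\sum f_{\ell_1\dots\ell_k}t_1^{\ell_1}\cdots t_k^{\ell_k}$, put
$$\langle f,s\rangle=\sum f_{\ell_1\dots\ell_k}\,s_{\ell_1}\cdots s_{\ell_k}.$$
Let $\Delta(t)=\prod_{a<b}(t_b-t_a)$, and let $e(t)$ be the vector of the $k$ elementary symmetric polynomials. A polynomial $\sum\mu_jt^j$ *annihilates* $s$ if $\sum_j\mu_js_{\ell+j}=0$ for all $\ell\ge0$.

The next lemma is a form of Heine's classical formula (Szegő, 1939, Chapter 2).

**Lemma 1.** *If $\mu(t)=\prod_{a=1}^k(t-\lambda_a)$ annihilates $s$, then for every polynomial $g$ in $k$ variables,*
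$$\frac1{k!}\big\langle\Delta^2\,(g\circ e),\,s\big\rangle=H_k(s)\,g(e(\lambda)).\tag{7}$$

*Proof.* Suppose the roots are distinct. Then $s_\ell=\sum_ac_a\lambda_a^\ell$, so
$$\langle f,s\rangle=\sum_{a_1,\dots,a_k}c_{a_1}\cdots c_{a_k}f(\lambda_{a_1},\dots,\lambda_{a_k}).$$
The factor $\Delta^2$ removes every tuple that is not a permutation. The left side of (7) is thus $c_1\cdots c_k\Delta(\lambda)^2g(e(\lambda))$. The Vandermonde factorization of the Hankel matrix gives $H_k(s)=c_1\cdots c_k\Delta(\lambda)^2$. Both sides of (7) are polynomials in $s_0,\dots,s_{k-1}$ and the coefficients of $\mu$, so the identity extends to repeated roots. ∎

The left side of (7) has degree $k$ in $s$, whatever the degree of $g$. Raising the degree of $g$ requires longer gaps but no additional observations.

### A.2 Proofs of the identification criterion

*Proof of Theorem 1(a).* Let $r=r(M)<\infty$ and $n=2(S-1+r)$. Suppose $M'\sim_{2n}M$, and fix $i$.

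*Step 1: observable polynomials.* Let $\pi$ be the stationary law of $P$, and put $J_\ell=\operatorname{diag}(\pi)P^\ell$. Call a polynomial in the entries of $J_0,J_1,\dots$ a *flow polynomial*.

Take the history that visits $i,j_1,j_1',\dots,j_v,j_v'$ with gaps $t_1,\ell_1,\dots,t_v,\ell_v$, where $v\le n$. Average $\varphi_h$ over $t_1,\dots,t_v\in\{1,\dots,T\}$. Irreducibility gives $T^{-1}\sum_{t=1}^TP^t\to\mathbf 1\pi^\top$, so the average converges boundedly to $\prod_s(J_{\ell_s})_{j_sj_s'}$. Hence $M_i$ and $M_i'$ give the same integral to every flow polynomial of degree at most $n$.

*Step 2: a scalar sequence that sees the whole spectrum.* Write the minimal polynomial of $P$ as $(t-1)\mu_P(t)$. Let $k(P)=\deg\mu_P\in\{1,\dots,S-1\}$, and let $e_P$ be the vector of elementary symmetric functions of the roots of $\mu_P$. For a real matrix $B$, put
$$s_\ell(P)=\operatorname{tr}\{B^\top(J_\ell-J_{\ell+1})\}.$$
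This sequence is annihilated by $\mu_P$.

The matrices $\operatorname{diag}(\pi)(I-P)P^\ell$, $0\le\ell<k(P)$, are linearly independent, by minimality and because $\pi>0$. For each $P$, some $B$ therefore gives $(s_0,\dots,s_{k(P)-1})=(0,\dots,0,1)$, and then $H_{k(P)}(s)=\pm1$. So $H_{k(P)}(s(P))$ is a nonzero polynomial in $B$. By Fubini's theorem we can fix one $B$ such that
$$H_{k(P)}(s(P))\ne0\quad\text{for }(M_i+M_i')\text{-almost every }P.\tag{8}$$

*Step 3: downward induction.* Let $\mathcal P_k=\{P:k(P)=k\}$. Suppose $M_i=M_i'$ on every $\mathcal P_{k'}$ with $k'>k$. This is vacuous for $k=S-1$.

Let $g$ be any polynomial, and let $R$ be a polynomial of degree at most $2r$. Then
$$F(P)=H_k(s)\cdot\frac1{k!}\big\langle\Delta^2(g\circ e),s\big\rangle\cdot R(J_1)$$
is a flow polynomial of degree at most $2k+2r\le n$. If $k(P)<k$, the shorter recurrence makes $H_k(s)=0$, so $F(P)=0$. On $\mathcal P_k$, Lemma 1 gives $F=H_k^2\,g(e_P)R(J_1)$. Step 1 and the induction hypothesis now yield
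$$\int g(e_P)R(J_1)\,d\nu=\int g(e_P)R(J_1)\,d\nu',\tag{9}$$
where $\nu$ and $\nu'$ are the restrictions of $H_k^2M_i$ and $H_k^2M_i'$ to $\mathcal P_k$.

The vector $e_P$ is real and bounded. By (9) and the Weierstrass theorem, it has the same image measure under $\nu$ and $\nu'$. For almost every value of $e_P$, the two conditional laws of $J_1$ also have the same moments up to degree $2r$.

Since $e_P$ determines $\sigma[P]$, the conditional law under $\nu$ is carried by points $x_1,\dots,x_{r'}$ with $r'\le r$. We use the classical fact that such a law is determined by its moments up to degree $2r$; compare Vandermeulen and Scott (2019). Indeed, the product of the squared Euclidean distances to the $x_j$ has mean zero under both laws. So both are carried by these points, and interpolation shows that their weights agree.

Finally, $J_1$ determines $P$ by normalizing its rows. Hence $\nu=\nu'$, and (8) gives $M_i=M_i'$ on $\mathcal P_k$. ∎

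*Proof of Theorem 1(b).* We perturb $M$ by a bounded function orthogonal to all observable functions, as in Douglas (1964).

Fix $m$ and put $D=S^{3m}$. Let $K_i(\sigma,\cdot)$ be a regular conditional law of $P$ under $M_i$, given $\sigma[P]=\sigma$. Suppose that, for every $i$, it had at most $D$ support points almost surely. Then $M_i$ would be carried by the Borel set
$$\{P:\ K_i(\sigma[P],\{P\})>0,\ \ \#\operatorname{supp}K_i(\sigma[P],\cdot)\le D\},$$
and $r(M)\le D$, a contradiction. Using a countable base, we can therefore find an index $i$, disjoint open sets $G_0,\dots,G_D$, and a set $\Sigma$ of spectra of positive measure, such that $K_i(\sigma,G_j)>0$ for all $j$ and all $\sigma\in\Sigma$.

Every matrix with spectrum $\sigma$ is a root of the real polynomial $\prod_{\lambda\in\sigma}(t-\lambda)^S$, which has degree at most $S^2$. Let $\varphi_1,\dots,\varphi_D$ correspond to the histories from $i$ with $m$ gaps in $\{0,\dots,S^2-1\}$. On the set $\{P:\sigma[P]=\sigma\}$, these functions span every $\varphi_h$ from $i$ with at most $m$ gaps, including the constant $1$.

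For $\sigma\in\Sigma$, choose $\beta(\sigma)\in\mathbb R^{D+1}$ with $\|\beta(\sigma)\|=1$ and
$$\sum_{j=0}^D\beta_j(\sigma)\int_{G_j}\varphi_l\,dK_i(\sigma,\cdot)=0,\qquad l=1,\dots,D.$$
Gaussian elimination makes this choice measurable. Put
$$g(P)=\mathbb 1_\Sigma(\sigma[P])\sum_j\beta_j(\sigma[P])\mathbb 1_{G_j}(P).$$
Then $|g|\le1$, and $g$ is nonzero on a set of positive $M_i$-measure. Moreover $\int g\varphi_h\,dM_i=0$ for all the histories above. Replacing $M_i$ by $(1+g/2)M_i$ gives $M'$. ∎

*Proof of Theorem 1(c).* Take $X_0=1$ and $P_u=\mathbf 1\pi_u^\top$, where $u\mapsto\pi_u$ is a nonconstant affine path of positive probability vectors. A function $\varphi_h(P_u)$ with at most $m$ gaps is a polynomial in $u$ of degree at most $m$.

Take equally spaced points $u_0,\dots,u_{2r}$, with weights $2^{1-2r}\binom{2r}j$. The odd indices define a law $M$ with $r$ atoms, and the even indices define a different law $M'$. A finite difference of order $2r$ annihilates polynomials of degree less than $2r$. Thus $M\sim_{2r-1}M'$ and $m(M)\ge2r$.

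Next take $P^*\in\mathcal P^\circ$ and $\Phi(u)=P^*+\epsilon\sum_{a=1}^{S-1}u_a\Pi_a(P^*)$, with $U$ uniform and $X_0=1$. For small $\epsilon$ we have $r(M)=1$. Proposition 1, proved below, gives $m(M)\ge S-1$. ∎

*Proof of Corollary 1.* Suppose $\chi\circ\Phi$ has rank $d$ somewhere. By analyticity, it has rank $d$ on an open subset $G$ of the cube of full measure. Each point of $G$ is isolated in its fibre.

We use Gabrielov's finiteness theorem (see Bierstone and Milman, 1988, Section 3). For a map analytic near a compact cube, it states that the number of connected components of its fibres in the cube is uniformly bounded. A spectrum corresponds to at most $2^S$ characteristic polynomials. So the $\sigma$-compact set $\Phi(G)$ contains boundedly many matrices with each spectrum, and $r(M)<\infty$.

Suppose instead that the maximal rank is $d'<d$. Near almost every point, $\Phi$ is injective and $\chi\circ\Phi$ has constant rank $d'$. In suitable local coordinates, $\chi\circ\Phi$ then depends only on the first $d'$ coordinates. Let $\mathcal B$ be a Borel set with finitely many matrices of each spectrum. In these coordinates, $\Phi^{-1}(\mathcal B)$ has finite sections when the first $d'$ coordinates are fixed. By Fubini's theorem it is Lebesgue-null. Hence $r(M)=\infty$, and Theorem 1 gives the equivalence.

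The rank is at most $S-1$, which settles the case $d\ge S$. For $d\le S-1$, consider the sum of the squared $d\times d$ minors of the Jacobian of $\chi\circ\Phi_E$ at $0$. This is a polynomial in $E$. It is not identically zero, because $E$ can prescribe the value and the derivative of $\Phi_E$ at $0$, and $\chi$ is a submersion on $\mathcal P^\circ$. ∎

### A.3 Proofs of the results on the number of observations

Fix an initial state $j_0=i$. For $\mathbf a\in\{0,\dots,S-1\}^n$ and $\mathbf j\in\mathcal S^n$, put
$$\lambda_{\mathbf a}=(\lambda_{a_1},\dots,\lambda_{a_n}),\qquad w_{\mathbf a,\mathbf j}=\prod_{k=1}^n(\Pi_{a_k})_{j_{k-1}j_k}.$$
By (4), the history with states $\mathbf j$ and gaps $\ell_1,\dots,\ell_n\ge0$ satisfies, on $\mathcal P^\circ$,
$$\varphi_h=\sum_{\mathbf a}w_{\mathbf a,\mathbf j}\prod_{k=1}^n\lambda_{a_k}^{\ell_k}.\tag{10}$$

We also write $P=V\operatorname{diag}(1,\lambda_1,\dots,\lambda_{S-1})V^{-1}$, with $V=(\mathbf 1,\mathbf u_1,\dots,\mathbf u_{S-1})$. Then $\Pi_a=\mathbf u_a\mathbf v_a^\top$, where $\mathbf v_a^\top$ is the corresponding row of $V^{-1}$. The eigenvalues and the vectors $\mathbf u_a$ can be perturbed freely. No entry of $V$ or $V^{-1}$ vanishes identically under such perturbations. By analyticity, condition (i) holds for almost every $P\in\mathcal P^\circ$.

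*Proof of Theorem 2(a).* We use a dimension count of the kind found in embedding theorems (Sauer, Yorke and Casdagli, 1991; Barański, Gutman and Śpiewak, 2020).

Put $D=S(S-1)$. For small $E$, the image of $\Phi_E$ is a compact subset of $\mathcal P^\circ$. For $P\in\mathcal P^\circ$, let $\mathcal N(P)$ be the set of $P'\in\mathcal P^\circ$ that share with $P$ either $d+1$ non-unit eigenvalues or $d$ pairs $(\lambda_a,\Pi_a)$ with $a\ge1$.

The set $\mathcal N(P)$ lies in a countable union of submanifolds of codimension $d+1$. For the first alternative, this holds because the eigenvalues have independent differentials. For the second, replace $\mathbf u_a$ by $\mathbf u_a+t\mathbf 1$. This fixes all eigenvalues and changes $\Pi_a$ by $t\mathbf 1\mathbf v_a^\top$. Prescribing a projector therefore adds at least one constraint independent of the $d$ eigenvalue constraints.

Call $(u,E)$ *bad* if $\Phi_E(u)$ violates (i), or if $\Phi_E(u')\in\mathcal N(\Phi_E(u))$ for some $u'\ne u$. The bad set is $\sigma$-compact.

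Fix $u$, and use $(P,E_1,\dots,E_d)$, with $P=\Phi_E(u)$, as affine coordinates for $E$. Violations of (i) form a null set. Now fix $P$ as well. If $P'=\Phi_E(u')\in\mathcal N(P)$ and $u_j'\ne u_j$, then
$$E_j=\frac{P'-P-\Phi(u')+\Phi(u)-\sum_{k\ne j}(u_k'-u_k)E_k}{u_j'-u_j},$$
where $k$ ranges over $1,\dots,d$. This is a locally Lipschitz function of $(u',P',(E_k)_{k\ne j})$. These variables range over countably many sets of dimension at most
$$d+(D-d-1)+(d-1)D=dD-1.$$
The corresponding values of $(E_1,\dots,E_d)$ are therefore null in $\mathbb R^{dD}$.

So for each $u$, almost no $E$ is bad. By Fubini's theorem, for almost every $E$ the pair $(U,E)$ is almost surely not bad. Choose a $\sigma$-compact set $G$ of such values of $u$ with probability one, and take $\mathcal B=\Phi_E(G)$. ∎

*Proof of Theorem 2(b).* Put $n=d+1\ge2$. Let $\mathcal B$ and $\mathcal B'$ be the sets associated with $M$ and $M'$, and fix $i$. Primes denote objects built from $M'$.

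*Step 1: recovering $n$ eigenvalues at a time.* Define finite signed measures on $[-1,1]^n$ by
$$\Gamma_{\mathbf j}=\sum_{\mathbf a}(\lambda_{\mathbf a})_*(w_{\mathbf a,\mathbf j}M_i),$$
where the star denotes the image measure. By (10), their moments are the numbers $A_M(h)$. Hence $\Gamma_{\mathbf j}=\Gamma'_{\mathbf j}$.

Restrict these measures to the points whose coordinates are distinct and different from $1$. This keeps exactly the terms with $\mathbf a\in\mathcal A$, the set of tuples of distinct nonzero indices. By (ii), the map $(P,\mathbf a)\mapsto\lambda_{\mathbf a}(P)$ is injective on $\mathcal B\times\mathcal A$. It therefore has a Borel inverse $x\mapsto(P(x),\mathbf a(x))$ on its image.

Put $\gamma=\sum_{\mathbf a\in\mathcal A}(\lambda_{\mathbf a})_*M_i$ and $w_{\mathbf j}(x)=w_{\mathbf a(x),\mathbf j}(P(x))$. We obtain
$$w_{\mathbf j}\,\gamma=w'_{\mathbf j}\,\gamma'\qquad\text{for all }\mathbf j.\tag{11}$$
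By (i), the weights do not vanish. So $\gamma$ and $\gamma'$ are equivalent, and the arrays $(w_{\mathbf j}(x))_{\mathbf j}$ and $(w'_{\mathbf j}(x))_{\mathbf j}$ are proportional for almost every $x$.

*Step 2: recovering their projectors.* As a function of its last two indices $(j,j')$, the array is a nonzero multiple of
$$(\mathbf v_{a_{n-1}})_j\,(\mathbf u_{a_n})_j\,(\mathbf v_{a_n})_{j'}.$$
It thus determines $\mathbf v_{a_n}$ up to scale. The measure $\gamma$ and the map $P(x)$ are invariant under permutations of the coordinates of $x$. Using the permuted points, we determine every $\mathbf v_{a_k}$ up to scale. These vectors have no zero entry, so the display then determines $\mathbf u_{a_n}$ up to scale. Permuting again gives every $\mathbf u_{a_k}$. Since projectors have trace one, $P(x)$ and $P'(x)$ have the same projectors at $x_1,\dots,x_n$, for almost every $x$.

*Step 3: assembling the matrix.* By Step 2, for $M_i$-almost every $P$, each set of $n$ of its pairs $(\lambda_a,\Pi_a)$, $a\ge1$, belongs to a matrix in $\mathcal B'$. If two such sets overlap in $n-1$ pairs, condition (iii) says that the two matrices are equal. Any two $n$-element sets are connected by a chain of such overlaps. So one matrix in $\mathcal B'$ has all $S-1$ pairs of $P$, and by (4) it equals $P$.

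Consequently $P(x)=P'(x)$ and $w_{\mathbf j}=w'_{\mathbf j}$ almost everywhere. Then (11) gives $\gamma=\gamma'$. The image of $\gamma$ under $x\mapsto P(x)$ is $|\mathcal A|M_i$, so $M_i=M_i'$. ∎

*Proof of Theorem 2(c).* Take $X_0=1$, and choose a matrix in $\mathcal P^\circ$ that satisfies (i), with parameters $(\lambda^*,V^*)$. We work in a convex neighbourhood of these parameters. It is taken so small that the matrices stay in $\mathcal P^\circ$, condition (i) holds, and the ranges of the different eigenvalues are disjoint.

For $z\in\{1,\dots,J\}^{d+1}$ and $1\le a\le S-1$, put $y_a(z)=\sum_{k=1}^{d+1}z_ka^{k-1}$. Put $y_0(z)=0$. For $t\in[0,1]^d$, define $P(z,t)$ by
$$\lambda_a=\lambda_a^*+\epsilon\,y_a(z)+\epsilon'\sum_{k=1}^dt_ka^{k-1},\qquad\mathbf u_a=\mathbf u_a^*+\theta_z\mathbf 1.$$
Here the $\theta_z$ are distinct small numbers, $\epsilon$ is small given $J$, and $0<\epsilon'<\epsilon/(dS^d)$.

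Suppose two of these matrices share $d+1$ non-unit eigenvalues. Then the integers $y_a$ agree for $d+1$ values of $a$. Vandermonde invertibility gives $z=z'$, and then $t=t'$. If they share $d$ pairs, a projector gives $z=z'$, and the $d$ eigenvalues give $t=t'$. Every law on this family is therefore $(d+1)$-separated.

The weights $w_{\mathbf a,\mathbf j}$ depend only on $z$. Consider the linear equations $\sum_z\beta_z=0$ and
$$\sum_{z:\ (y_{a_1}(z),\dots,y_{a_d}(z))=y}\beta_z\,w_{\mathbf a,\mathbf j}(z)=0,$$
for all $\mathbf a,\mathbf j$ of length $d$ and all attained integer vectors $y$. There are at most $C_SJ^d$ equations, with $C_S$ depending only on $S$, and there are $J^{d+1}$ unknowns. For large $J$ there is a solution with $\|\beta\|=1$.

Give $z$ the probabilities $J^{-d-1}(1\pm\beta_z)$, and let $t$ be uniform and independent of $z$. The two resulting mixing laws are distinct, and (10) shows that $M\sim_dM'$.

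To obtain a link, place disjoint small copies of the $t$-cube inside $[0,1]^d$, one for each $z$. Extend $(\lambda,V)$ smoothly, within the convex neighbourhood, by a partition of unity. ∎

*Proof of Proposition 1.* Choose a state $i$ and a ball $G$ in the cube on which $\Phi$ is injective and the density $f(i,\cdot)$ is bounded away from zero. Regard $\lambda_a$ and $w_{\mathbf a,\mathbf j}$ as analytic functions of $u\in G$, with tuples of length $d-1$. Let $\mathbb F$ be the field of quotients of real analytic functions on $G$.

For each $\mathbf a$, there is a nonzero vector field $\zeta_{\mathbf a}\in\mathbb F^d$ orthogonal to the $d-1$ gradients $\nabla\lambda_{a_k}$. Whenever $w_{\mathbf a,\mathbf j}\not\equiv0$, define the first-order operator
$$L_{\mathbf a,\mathbf j}\psi=w_{\mathbf a,\mathbf j}^{-1}\operatorname{div}(\psi\,\zeta_{\mathbf a}).$$

These finitely many operators have a nonzero common right multiple. This is the Ore property of differential operators, whose standard proof we recall. The operators of order at most $K$ with coefficients in $\mathbb F$ form a right $\mathbb F$-vector space $\mathcal D_K$ of dimension $\binom{K+d}d$. Composition with $L_{\mathbf a,\mathbf j}$ is injective, because principal symbols multiply. So $L_{\mathbf a,\mathbf j}\mathcal D_{K-1}$ has codimension $\binom{K+d-1}{d-1}=O(K^{d-1})$ in $\mathcal D_K$. For large $K$, all these subspaces contain a common operator $R=L_{\mathbf a,\mathbf j}R_{\mathbf a,\mathbf j}\ne0$.

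On a smaller ball, all the coefficients involved are analytic. Choose a smooth $\psi$ with compact support in that ball such that $g=R\psi\not\equiv0$. Then $w_{\mathbf a,\mathbf j}\,g=\operatorname{div}\{(R_{\mathbf a,\mathbf j}\psi)\zeta_{\mathbf a}\}$. Integration by parts gives
$$\int g\,w_{\mathbf a,\mathbf j}\prod_k\lambda_{a_k}^{\ell_k}\,du=0\qquad\text{for all }\ell_k\ge0.$$
By (10), $g$ is orthogonal to $\varphi_h\circ\Phi$ for every history from $i$ with at most $d-1$ gaps. In particular $\int g=0$. Replacing $f(i,\cdot)$ by $f(i,\cdot)+\epsilon g$, for small $\epsilon>0$, gives $M'$. ∎

*Proof of Theorem 3.* Write $W_k=\operatorname{diag}(w^k)$.

*Step 1: the generic conditions.* Parametrize type $k$ over $\mathbb C$ by $w^k$, its $S-1$ non-unit eigenvalues, and an invertible eigenvector matrix $V_k$ whose first row and first column consist of ones. This parameter space is irreducible and has dimension $KS^2$.

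Each non-unit eigenvalue has a label $g$, a type $k(g)$, and eigenvectors $\mathbf u_g,\mathbf v_g$. Call a set $G$ of $S-1$ labels *pure* if all have the same type, and *mixed* otherwise. Consider the following linear system in a diagonal matrix $Y=\operatorname{diag}(y)$ and a scalar $s$:
$$\mathbf v_g^\top Y\,W_{k(g')}\mathbf u_{g'}=s\,\mathbb 1\{g=g'\},\qquad g,g'\in G.\tag{12}$$
We claim that, generically:

- if $G$ is mixed, the only solution is $(y,s)=0$;
- if $G$ is pure, $s=0$ implies $y=0$.

Each property says that some minor is nonzero, so one example for each $G$ suffices. Number the elements of $G$ as $1,\dots,S-1$. Take $\mathbf u_g=(i^{-g})_{i\in\mathcal S}$. Let every $V_k$ have the columns $\mathbf 1,\mathbf u_1,\dots,\mathbf u_{S-1}$, ordered so that label $g$ receives $\mathbf u_g$. Take $W_k=k^{-1}I$.

Then (12) says that $Y\mathbf u_g=s\,k(g)\mathbf u_g+c_g\mathbf 1$ for some scalars $c_g$, that is,
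$$y_i=s\,k(g)+c_g\,i^g\qquad\text{for all }i\text{ and }g.$$
Since $S\ge3$, there are at least two labels. For $g\ne g'$, the vectors $\mathbf 1$, $(i^g)_i$ and $(i^{g'})_i$ are linearly independent. So every $c_g$ is zero, and $s\,k(g)$ does not depend on $g$. Both properties follow.

We also require that all weights and all entries of the $V_k$ be nonzero, and that the $K(S-1)$ eigenvalues be distinct and different from $1$. Together, these conditions define a nonempty Zariski-open set. The map from this set to $(w^k,P_k)_k$ has finite fibres, and its target also has dimension $KS^2$. Its image therefore contains a nonempty Zariski-open set, and hence almost every real point. The conditions are invariant under a common scaling of the weights. They thus hold almost everywhere under the constraint that the weights sum to one.

*Step 2: uniqueness.* We first apply Prony's argument. Let $M'$ be a competitor. The sequence
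$$\sum_kW_kP_k^\ell-\sum_kW_k'P_k'^{\,\ell}$$
is annihilated by a monic polynomial of degree at most $2K(S-1)+1$. It vanishes for $1\le\ell\le2K(S-1)$. Taking row sums shows that it also vanishes at $\ell=0$. So it vanishes identically, and
$$\sum_kW_k(tI-P_k)^{-1}=\sum_kW_k'(tI-P_k')^{-1}.$$

The left side has $K(S-1)$ distinct poles other than $1$, with residues $R_g=W_{k(g)}\mathbf u_g\mathbf v_g^\top$. Hence $M'$ has exactly $K$ matrices, and they partition these poles into groups of $S-1$ simple eigenvalues.

Let $(W',P')$ be a type of $M'$, with group $G$. Then $R_g=W'\Pi'_g$ for $g\in G$. No row of $R_g$ is zero, so $W'$ is invertible. With $Y=W'^{-1}$ we have $R_gYR_{g'}=\mathbb 1\{g=g'\}R_g$, which is (12) with $s=1$. By Step 1, $G$ is pure, say of type $k$, and the solution is unique. Since $W_k^{-1}$ is also a solution, $W'=W_k$. The projectors then agree, and so $P'=P_k$. ∎

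### A.4 Proof of the minimax rate

Below, $C$ and the constants in $O(\cdot)$ depend only on $S,\kappa,\Lambda,c_1,c_2$. Passing between moments and $W_1$ by polynomial approximation is a standard method; see Kong and Valiant (2017).

We use two classical facts on a fixed cube. A bounded Lipschitz function is within $C/D$ of a polynomial of degree at most $D$ (Jackson's theorem). A polynomial of degree at most $3D$, bounded by a constant, has coefficients whose absolute values sum to at most $C^D$.

**Lemma 2.** *Let $M,M'\in\mathcal M$, let $D\ge1$ be an integer, and put $\eta=\max_{h\in\mathcal H(3D+2S)}|A_M(h)-A_{M'}(h)|$. Then*
$$W_1(M,M')\le C/D+C^D\sqrt\eta.$$

*Proof.* Let $\psi$ be 1-Lipschitz. After subtracting a constant, $|\psi|\le2$. By duality, it suffices to bound $\int\psi(i,\cdot)\,d(M_i-M_i')$ for each $i$. If one of the two measures is zero, the other has mass at most $\eta\le1$, and we are done. Assume both are nonzero, and write $H=H^{(i)}$.

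Let $\xi(P)$ list the entries $(P^\ell)_{ij}$ for $1\le\ell\le S$ and $j\in\mathcal S$. Let $\mathcal K$ be the compact set of stochastic matrices with $|H|\ge\kappa$. We first show that $P$ is a Lipschitz function of $\xi$ on $\mathcal K$.

Since $H\ne0$, the $i$-th rows of $(I-P)P^a$, $0\le a\le S-2$, are independent. Each has sum zero, so together with the $i$-th row of $I$ they form a basis. Hence the matrix $\Omega$ formed by the $i$-th rows of $I,P,\dots,P^{S-1}$ is invertible, and its inverse is bounded on $\mathcal K$. Both $\Omega$ and $\Omega P$ are read off from $\xi$, which proves the claim.

By (5), on $\mathcal B_i$ we can write $\xi=F(\chi)$ and $1/H=G(\chi)$, with $F$ and $G$ bounded and Lipschitz. Extend them to the cube $[-2^S,2^S]^{S-1}$, keeping these properties. Define $F'$ and $G'$ in the same way from $M'$.

Apply Lemma 1 with $k=S-1$ and $s_\ell=(P^\ell-P^{\ell+1})_{ii}$. Its hypothesis holds by the Cayley–Hamilton theorem. Let $g$ be a polynomial of degree at most $3D$, bounded by a constant on the cube. Then $Hg(\chi)$ is a linear combination of products of $S-1$ return probabilities to $i$. The gaps are at most $3D+2S$, and the absolute values of the coefficients sum to at most $C^D$. Multiplying by a coordinate $\xi_l$ adds one final gap. Therefore
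$$\Big|\int Hg(\chi)\,d(M_i-M_i')\Big|+\Big|\int Hg(\chi)\,\xi_l\,d(M_i-M_i')\Big|\le C^D\eta.\tag{13}$$

Let $f,f',g$ be Jackson approximants of degree at most $D$ to $F_l,F_l',G$, respectively. Put $\delta=f(\chi)-f'(\chi)$ and
$$Z=H\,g(\chi)\,\delta\,\{\xi_l-f'(\chi)\}.$$
On $\mathcal B_i$ we have $Z=\delta^2+O(|\delta|/D)$. On $\mathcal B_i'$ we have $Z=O(|\delta|/D)$. Hence (13) gives
$$\int\delta^2\,dM_i\le\frac CD\int|\delta|\,d(M_i+M_i')+C^D\eta.$$
By symmetry, the same bound holds for $\int\delta^2dM_i'$. Put $x^2=\int\delta^2d(M_i+M_i')$. The Cauchy–Schwarz inequality gives $x^2\le Cx/D+C^D\eta$. Solving for $x$ and summing over $l$,
$$\int\|F(\chi)-F'(\chi)\|\,dM_i'\le C/D+C^D\sqrt\eta.\tag{14}$$

Finally, write $\psi(i,P)/H(P)=\Psi(\xi(P))$ on $\mathcal K$, with $\Psi$ bounded and Lipschitz on the whole space. Let $g$ now be a Jackson approximant of degree at most $D$ to $\Psi\circ F$. Then $\psi-Hg(\chi)$ is $O(1/D)$ on $\mathcal B_i$, and it is $O(1/D+\|F(\chi)-F'(\chi)\|)$ on $\mathcal B_i'$. The result follows from (13) and (14). ∎

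*Proof of Theorem 4.* **Upper bound.** If $\ell_*<2S+3$, then $L_N$ is bounded, and the claim follows from $W_1\le2$. Otherwise put $D=\lfloor(\ell_*-2S)/3\rfloor$. This is at least a constant multiple of $L_N$.

Let $\widehat\rho=\widehat p(h,\ell,j)/\widehat p(h,\ell)\in[0,1]$. By (1),
$$(\widehat A-A_M)(h,\ell,j)=\widehat\rho\,(\widehat A-A_M)(h)+\frac{\widehat\rho\,(p-\widehat p)(h,\ell)+(\widehat p-p)(h,\ell,j)}{Q(h,\ell,j)}.$$
Each empirical frequency has mean absolute error at most $N^{-1/2}$. On $\mathcal H(\ell_*)$ we have $Q\ge e^{-c_1Sb(\ell_*)}$. Iterating and summing over histories gives
$$\mathbb E\max_{h\in\mathcal H(\ell_*)}|\widehat A(h)-A_M(h)|\le C\ell_*^S\,e^{c_1Sb(\ell_*)}N^{-1/2}.$$

Monotonicity of $b(\ell)/\ell$ gives $\ell_*\le b(\ell_*)\le\varepsilon\log N$. By (6), the quantity $\eta$ for the pair $(M,\widehat M)$ is at most twice the maximum above, plus $1/N$. Lemma 2 and Jensen's inequality then give
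$$\mathbb E\,W_1(\widehat M,M)\le C/D+CN^{C\varepsilon-1/4}.$$
Choose $\varepsilon\le1$ with $C\varepsilon\le1/8$. Since $L_N\le\log N$, the right side is $O(1/L_N)$.

**Lower bound.** Put $\ell_0=\lceil2/c_2\rceil(L_N+1)$ and $n=S\ell_0$. Then $c_2b(\ell_0)\ge2\log N$. The probability that some gap in the sample is at least $\ell_0$ is therefore at most $Sc_1/N$. This is at most $1/2$ for large $N$.

Choose $P_0\in\mathcal P$ with $|H^{(1)}(P_0)|>\kappa$. Let $P_u=I+u(P_0-I)$ for $u\in[1-\epsilon_0,1]$, where $\epsilon_0>0$ is so small that $|H^{(1)}(P_u)|\ge\kappa$. Since $\|P_0-I\|\le\operatorname{tr}(I-P_0)$,
$$\|P_u-P_{u'}\|\le|\operatorname{tr}P_u-\operatorname{tr}P_{u'}|\le\|\chi(P_u)-\chi(P_{u'})\|.$$
With $X_0=1$, every law on this segment belongs to $\mathcal M$.

Let $\theta$ have density $\{1\pm\cos((n+1)\theta)\}/\pi$ on $[0,\pi]$. The two laws of $x=\cos\theta$ have the same moments up to degree $n$. The function
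$$x\longmapsto\frac{(1-x^2)\cos\{(n+1)\arccos x\}}{n+3}$$
is 1-Lipschitz, and its two expectations differ by $1/\{2(n+3)\}$. Mapping $[-1,1]$ affinely onto the segment gives $M^+,M^-\in\mathcal M$ with $W_1(M^+,M^-)\ge c/n$.

Consider a complete record of one unit whose gaps are all below $\ell_0$. Given $u$, its probability is a product of gap probabilities and a polynomial in $u$ of degree at most $n$. It thus has the same probability under $M^+$ and $M^-$. The total variation distance between the two laws of the sample is therefore at most $1/2$. By the two-point inequality, every estimator has risk at least $W_1(M^+,M^-)/4$ under one of them. Since $n\le CL_N$, the lower bound follows. ∎
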